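# Tight Approximation of Decision Trees with Multiway Branches

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study decision trees that identify an entity in a table of $N$ entities using the fewest tests on average. When attributes may take arbitrarily many values, the best known approximation ratio in terms of $N$ has been $O(\log N)$. We show that greedily testing the attribute of maximum entropy achieves the ratio $(4+o(1))\log N/\log\log^* N$, where $\log^*$ is the iterated logarithm. We also prove that no polynomial-time algorithm improves on this by more than a constant factor, unless $k$-Clique has a randomized algorithm with running time $f(k)\,n^{O(\log k)}$.

## 1 Introduction

A technician locating a fault and a botanist naming a specimen face the same task. The possible answers are known in advance, and each observation rules out some of them. An observation such as reading an error code may have a great many outcomes. This paper determines, up to a constant factor and under a complexity assumption, how well such observations can be planned in polynomial time.

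**Problem Statement.** We are given a table whose $N$ distinct rows are *entities* and whose columns are *attributes*. A decision tree tests one attribute at each internal node and branches on its value, until a single entity remains. Its cost is the sum of the depths of the entities. The $\mathcal{DT}$ problem asks for a tree of minimum cost. The number of values of an attribute is unrestricted.

*Example:* Let the entities be the elements of $\{0,1\}\times\{1,\dots,5\}^t$, where $t\ge2$. Each of the last $t$ coordinates is an attribute. There are two further attributes $A_0$ and $A_1$. The value of $A_\sigma$ is the entire entity if the first coordinate is $\sigma$, and a blank otherwise. Testing $A_0$ and then $A_1$ costs $1.5N$. A rule that minimizes the heaviest branch, or maximizes the number of separated pairs, tests all $t$ coordinates first and pays $\Omega(N\log N)$. □

Hyafil and Rivest [1] proved that the problem is NP-hard. For binary attributes, Kosaraju et al. [2] and Adler and Heeringa [3] obtained $O(\log N)$-approximations. For general tables, Chakaravarthy et al. [4] gave an $O(\log^2N)$-approximation and proved NP-hardness of every ratio below $4$. Chakaravarthy, Pandit, Roy and Sabharwal [5] then showed that minimizing the heaviest branch achieves $4\log N$. Later work improved the constant and extended the logarithmic guarantee to weighted entities and test costs; see [6,7,8] and the comparison in [7]. With weighted entities, a ratio of $o(\log N)$ is NP-hard [4].

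The closest result to ours is due to Li, Liang and Mussmann [9]. They proved that the rule of [5] has ratio $O(\log N/\log C)$, where $C$ is the optimal average depth. If every attribute has at most $K$ values, then $C\ge\log_KN$, so this is $O(\log N/\log\log N)$ for constant $K$. In general $C$ can be a constant, and the example shows that the ratio of that rule remains $\Theta(\log N)$.

We give a $(4+o(1))\log N/\log\log^*N$-approximation for the general $\mathcal{DT}$ problem (Theorem 1). To our knowledge, this is its first sublogarithmic ratio in polynomial time. The saving grows very slowly, but its order is the right one. Our analysis is tight for the algorithm up to a constant factor (Theorem 2). The same order is a lower bound for every polynomial-time algorithm, unless $k$-Clique can be solved in randomized time $f(k)n^{O(\log k)}$ (Theorem 3). This assumption is much weaker than the usual conjecture that randomized time $n^{\Omega(k)}$ is needed. Under it, unrestricted branching is strictly harder to approximate than bounded branching.

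The algorithm is the classical information-gain heuristic [10,11]. We measure its progress by the chain rule for entropy, as Li et al. [9] do for balanced splits. The new ingredient is a lower bound on the entropy of the best split. Suppose that the optimal tree identifies most of a set within $k$ tests. A standard argument gives an attribute of entropy $\Omega((\log k)/k)$, which saves a factor of $\log k$. To handle small $k$, we show that if every attribute has low entropy, then the effective width of the optimal tree grows by at most one exponentiation per level. The size of the set is then bounded by a tower of height about $k$. Both lower bounds use tables in which this tower growth occurs.

We do not determine the leading constant for the algorithm. Our hardness result rests on the parameterized assumption above and is not an NP-hardness result.

## 2 Preliminaries

Let $\mathcal E$ be the set of $N\ge2$ entities, and let $e.a$ be the value of attribute $a$ on entity $e$. For a node $v$ of a decision tree, $L(v)$ denotes the set of entities that reach $v$. Counting each entity once for every test it undergoes gives
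$$\mathrm{cost}(T)=\sum_{v\text{ internal in }T}|L(v)|. \tag{1}$$
Fix an optimal tree $T^*$. Write $\mathrm{OPT}$ for its cost and $\ell^*(e)\ge1$ for the depth of $e$ in it.

Logarithms have base two, and $[n]=\{1,\dots,n\}$. Put $\exp_0(x)=x$ and $\exp_{k+1}(x)=2^{\exp_k(x)}$. Then $\log^*x$ is the least $k\geq 0$ with $x\le\exp_k(1)$. The binary entropy function $H_2$ is increasing on $(0,1/2]$, where it satisfies
$$\delta\log(2/\delta)\le H_2(\delta)\le\delta\log(4/\delta). \tag{2}$$

Let $S\subseteq\mathcal E$ have at least two entities. Write $H(S,a)$ for the entropy of $e.a$ when $e$ is uniform in $S$, and put
$$h(S)=\max_aH(S,a).$$
The *median depth* $k(S)$ is the least integer $k$ such that more than half of the entities of $S$ have $\ell^*(e)\le k$. By minimality, at least half of them have $\ell^*(e)\ge k(S)$.

*Remark:* Median depths always refer to the single tree $T^*$. They are used only in the analysis.

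## 3 The Entropy Greedy Algorithm

The algorithm is shown in Figure 1. Since the rows are distinct, $h(S)>0$ whenever $|S|\ge2$. Every chosen attribute therefore splits its set, so the tree has fewer than $N$ internal nodes and is built in polynomial time.

```
Procedure EntropyGreedy(S)
  If |S| = 1, return a leaf holding the entity of S.
  Choose an attribute a maximizing H(S,a); break ties arbitrarily.
  Make a node v that tests a.
  For each value z that a takes on S,
    attach EntropyGreedy({e in S : e.a = z}) to v by a branch labeled z.
  Return the tree rooted at v.
```
**Fig. 1.** The entropy greedy algorithm

Let $\widetilde T$ be the tree returned on input $\mathcal E$.

**Theorem 1.** *Every table satisfies $\mathrm{cost}(\widetilde T)\le(2\log N)\,\mathrm{OPT}$. For $N>16$,*
$$\mathrm{cost}(\widetilde T)\le\left(\frac{4\log N}{\log(\log^*N-1)}+2\log\log N\right)\mathrm{OPT}.$$
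*In particular, the approximation ratio is at most $(4+o(1))\log N/\log\log^*N$.*

**Theorem 2.** *For infinitely many $N$, there is a table on which, however ties are broken,*
$$\mathrm{cost}(\widetilde T)\ge\frac{\log N}{256\log\log^*N}\,\mathrm{OPT}.$$

**Theorem 3.** *Let $g:\mathbb N\to\mathbb N$ be computable, nondecreasing and unbounded. Suppose that a polynomial-time algorithm, possibly randomized, approximates $\mathcal{DT}$ within*
$$\frac{\log N}{g(N)\log\log^*N}$$
*for all large $N$. Then $k$-Clique on $n$-vertex graphs has a bounded-error randomized algorithm with running time $f(k)n^{O(\log k)}$, for a computable $f$.*

Sections 4 and 5 prove Theorem 1, Section 6 proves Theorem 2, and Sections 7–9 prove Theorem 3.

## 4 Analysis of the Algorithm: Proof of Theorem 1

All nodes in this section are internal nodes of $\widetilde T$. Abbreviate $h_v=h(L(v))$ and $k_v=k(L(v))$.

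**Proposition 1.** *For every node $v$, we have $\sum_x|L(x)|h_x=|L(v)|\log|L(v)|$, where $x$ ranges over the internal nodes of the subtree rooted at $v$.*

*Proof.* If $x$ splits $n$ entities into parts of sizes $n_1,n_2,\dots$, then $nh_x=n\log n-\sum_in_i\log n_i$. These identities telescope, and leaves contribute zero. □

The first lemma compares the entropy gained by the algorithm with the optimal cost.

**Lemma 1.** *For every real $n\ge2$,*
$$\sum_{v:\,|L(v)|\le n}|L(v)|\,k_vh_v\le(2\log n)\,\mathrm{OPT}.$$

*Proof.* For an integer $j\ge1$, let $V_j$ consist of the nodes with $|L(v)|\le n$ and $k_v\ge j$. Let $N_j$ be the number of entities with $\ell^*(e)\ge j$.

Consider the nodes of $V_j$ that have no proper ancestor in $V_j$. Their entity sets are disjoint, and in each of them at least half of the entities have $\ell^*(e)\ge j$. These sets therefore have total size at most $2N_j$. The subtrees of these nodes contain all of $V_j$, so Proposition 1 gives
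$$\sum_{v\in V_j}|L(v)|h_v\le2N_j\log n.$$
Now sum over $j$. A node $v$ with $|L(v)|\le n$ is counted $k_v$ times, and $\sum_jN_j=\mathrm{OPT}$. □

Lemma 2, proved in Section 5, shows that every node satisfies
$$k_vh_v\ge\max\{1,\ \tfrac12\log\log^*|L(v)|\}. \tag{3}$$
We finish the proof of Theorem 1 using this bound. By Lemma 1 and $k_vh_v\ge1$, the nodes with $|L(v)|\le n$ contribute at most $(2\log n)\mathrm{OPT}$ to (1). Taking $n=N$ proves the first assertion.

Taking $n=\log N$ shows that the nodes with at most $\log N$ entities contribute at most $(2\log\log N)\mathrm{OPT}$. Every other node has $\log^*|L(v)|\ge\log^*N-1$. By (3) and Lemma 1 with $n=N$, these nodes contribute at most
$$\frac{2}{\log(\log^*N-1)}\sum_v|L(v)|k_vh_v\le\frac{4\log N}{\log(\log^*N-1)}\,\mathrm{OPT}.$$
Adding the two contributions proves Theorem 1. □

## 5 Bound on the Entropy of the Best Split

**Lemma 2.** *If $S\subseteq\mathcal E$ and $|S|\ge2$, then $2k(S)h(S)\ge\max\{2,\log\log^*|S|\}$.*

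*Proof.* Write $n=|S|$, $k=k(S)$ and $h=h(S)$. We prove two claims. The first follows a path of majority answers in the optimal tree, a familiar device in the analysis of greedy trees (see [5,12]).

**Claim 1:** $2kh\ge\log(4k)$.

*Proof.* Let $\delta=1/(2k)$. Suppose that every attribute has a value taken by more than $(1-\delta)n$ entities of $S$. Walk down $T^*$, always following that value. Each step loses fewer than $\delta n$ entities of $S$. Through the first $k$ steps, more than $n/2\ge1$ entities remain, so every node reached is internal. Hence more than half of $S$ has depth greater than $k$, which contradicts the definition of $k$.

So for some attribute, the most common value on $S$ has relative frequency $p\le1-\delta$. If $p\ge1/2$, the entropy of this attribute is at least $H_2(p)\ge H_2(\delta)$. Otherwise it is at least $\log(1/p)>1\geq H_2(\delta)$. In both cases (2) gives $h\ge\log(4k)/(2k)$. □

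**Claim 2:** $n\le\exp_k(8kh)$.

*Proof.* Define $y_0=4kh$ and $y_{i+1}=y_i2^{y_i}$. Claim 1 gives $y_0\ge4$. For $0\le i\le k$, we construct a set $F_i$ of nodes of $T^*$ with the following properties:

1. Each member of $F_i$ is a node of depth $i$ or a leaf of smaller depth.
2. $|F_i|\le y_i/y_0$.
3. All but at most $in/(4k)$ entities of $S$ reach a member of $F_i$.

Let $F_0$ contain only the root. Given $F_i$, call a value of an attribute *rare* if its relative frequency in the whole set $S$ is below $2^{-y_i}$. An attribute has at most $2^{y_i}$ values that are not rare. Its entropy on $S$ is the mean of $\log(1/\text{frequency})$ and is at most $h$. By Markov's inequality, at most $nh/y_i$ entities of $S$ take a rare value on that attribute.

Form $F_{i+1}$ by keeping the leaves in $F_i$ and replacing each internal node by its children along values that are not rare. Then $|F_{i+1}|\le|F_i|2^{y_i}\le y_{i+1}/y_0$. The number of entities lost in this step is at most
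$$|F_i|\cdot\frac{nh}{y_i}\le\frac{nh}{y_0}=\frac n{4k}.$$
This establishes the three properties for $i+1$.

More than $n/2$ entities of $S$ have depth at most $k$, so more than $n/4$ of them reach $F_k$. By the first property, each of these is itself a leaf in $F_k$. Thus $n/4<y_k/y_0$, and so $n<y_k$. Finally, $2y\le2^y$ for $y\ge2$, which gives $2y_{i+1}\le2^{2y_i}$. Hence $2y_k\le\exp_k(2y_0)$. □

Put $u=2kh$. Claim 1 gives $u\ge2$ and $k\le2^u/4$. We also have $\log^*(4u)\le\frac34\,2^u$. Indeed, for $2\le u\le4$ the left side is at most $\log^*16=3$. For $u\ge4$ we have $4u\le2^u$, so the left side is at most $1+u\le\frac34\,2^u$. Claim 2 now yields
$$\log^*n\le k+\log^*(4u)\le2^u.$$
This proves Lemma 2. □

*Remark:* The algorithm also retains the order of the guarantee in [9]. Let $C=\mathrm{OPT}/N$. By Claim 1 and Lemma 1, the nodes with $k_v\ge\sqrt C$ contribute at most $4\,\mathrm{OPT}\log N/\log(4\sqrt C)$ to (1). The other nodes have $h_v>1/\sqrt C$, so by Proposition 1 they contribute at most $\sqrt C\,N\log N=\mathrm{OPT}\log N/\sqrt C$. Together with Theorem 1, this gives the ratio $O(\log N/\log(C+\log^*N))$.

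## 6 A Tight Example: Proof of Theorem 2

Our lower bounds use *locked boxes*. On each entity, a box has a *key* and a *content*. There is one attribute for each possible key $\sigma$. Its value is the content if $\sigma$ is the correct key, and $\bot$ otherwise. A box with a long key can hold much information even though all of its attributes have low entropy.

For an integer $b\ge1$, define
$$Q=2^b,\qquad\beta_0=b,\qquad\beta_{i+1}=\frac{2b}{Q}\,2^{\beta_i}. \tag{4}$$

**Proposition 2.** *Each $\beta_i$ is an integer multiple of $b$. Moreover, $\beta_{i+1}\ge2\beta_i$ and $\beta_{i+1}\ge\exp_i(1)$.*

*Proof.* The function $x/2^x$ is nonincreasing on the positive integers. So if $\beta_i\ge b$ is an integer, then $\beta_{i+1}=2b\,2^{\beta_i-b}$ is a multiple of $b$ and is at least $2\beta_i$. For the last assertion, put $w_i=\beta_i-b$. Then $w_0=0$ and $w_{i+1}=b(2^{w_i+1}-1)\ge2^{w_i}$. □

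Take $b\ge5$ and $r=Q$. The entities are all tuples $(z_0,\dots,z_{r+1})$ with $z_i\in\{0,1\}^{\beta_i}$. For $0\le i\le r$, there is a box with key $z_i$ and content $z_{i+1}$. We also mark $\beta_{r+1}/b$ disjoint blocks of $b-4$ bits in $z_{r+1}$. For each block and each of its $Q/16$ possible values, a binary *decoy* attribute says whether the block has that value.

One can try all $Q$ keys of the first box and then open the other boxes in order. Thus $\mathrm{OPT}\le(Q+r)N=2QN$.

Consider a node of $\widetilde T$ above which only decoys have been tested. The keys $z_0,\dots,z_r$ are still uniform there. By (2) and (4), every box attribute has entropy at most
$$H_2(2^{-\beta_i})+2^{-\beta_i}\beta_{i+1}\le4b/Q.$$
An undetermined block is uniform on some $s$ values, with $2\le s\le Q/16$. One of its decoys has entropy
$$H_2(1/s)\ge H_2(16/Q)\ge16(b-3)/Q>4b/Q.$$
So the algorithm determines every block before it tests any box.

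Fix all bits outside one block. The resulting $Q/16$ entities travel together, except that a decoy of this block may split off one of them. On average they undergo at least $(Q/16-1)/2\ge Q/64$ such tests. Summing over the blocks gives
$$\mathrm{cost}(\widetilde T)\ge\frac{NQ\beta_{r+1}}{64b}.$$
By Proposition 2, $\log N=\sum_i\beta_i\le2\beta_{r+1}$. Also $N>\exp_r(1)$, so $b=\log r\le\log\log^*N$. The ratio is therefore at least $\log N/(256\log\log^*N)$. □

## 7 Hardness of Approximation: Proof of Theorem 3

In Section 6, the useful boxes are easy to recognize. We now hide them behind a short linear dependency. The *distance* of a list of vectors over $\mathbb F_2$ is the least size of a nonempty sublist with sum zero, or $\infty$ if there is none. It is the minimum distance of the code whose parity-check columns are these vectors. We use the following known result.

**Theorem 4 ([13], building on [14,15]).** *There is a randomized fixed-parameter reduction from $k_0$-Clique to the problem of distinguishing lists of distance at most $k$ from lists of distance greater than $2k$, in which $k=k_0^{O(1)}$.*

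This is the chain of reductions described by Li, Lin and Liu [13, Section 1.1], preceded by the standard reduction from Clique to Maximum Likelihood Decoding with parameter $O(k_0^2)$. Their Theorem 1 creates a constant gap with polynomial growth of the parameter. Amplification to a larger constant and the passage to Minimum Distance [15] also increase the parameter only polynomially. Gaussian elimination converts generator matrices to parity-check matrices, so we may assume that the list consists of $n$ vectors in $\mathbb F_2^n$. We may also assume $k\ge2$.

Our reduction has two steps. The first widens the gap, and the second produces a table.

**Lemma 3.** *There are computable functions $\kappa(k)$ and $n_0(k)$ and a randomized algorithm with the following property. Given $k\geq 2$ and a list of $n\ge n_0(k)$ vectors in $\mathbb F_2^n$, it outputs a nonempty list in time $n^{O(\log k)}$. With probability at least $0.99$:*

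1. *if the input has distance at most $k$, the output has distance at most $\kappa(k)$;*
2. *if the input has distance greater than $2k$, the output has distance greater than $\lceil\log n\rceil^2$.*

**Lemma 4.** *There are a computable function $\lambda_0$ and a randomized algorithm with the following property. The input consists of integers $\kappa\ge1$ and $\lambda\ge\lambda_0(\kappa)$ and a nonempty list of at most $2^{\lambda^2}$ vectors. Put*
$$N=2^\lambda,\qquad r=\log^*N,\qquad b=\lceil\log r\rceil,\qquad Q=2^b.$$
*The algorithm runs in time polynomial in $\kappa$, $N$ and the input length. With probability at least $0.9$, it outputs a table with $N$ distinct rows such that:*

1. *if the distance is at most $\kappa$, then $\mathrm{OPT}\le2\kappa QN$;*
2. *if the distance is greater than $\lambda^2$, then $\mathrm{OPT}\ge\lambda QN/(2560\kappa^2b)$.*

These lemmas are proved in Sections 8 and 9. To deduce Theorem 3, apply them in turn to an instance from Theorem 4, with $\kappa=\kappa(k)$ and $\lambda=\lceil\log n\rceil$. Once $n$ exceeds a computable function of $k$, all their size conditions hold, the assumed approximation guarantee applies, and $g(N)>10240\kappa^3$. Smaller instances are solved by exhaustive search, in time depending only on $k$.

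Run the approximation algorithm on the table. If it is randomized, repeat it and keep the cheapest valid tree, so that it fails with probability at most $0.01$. Suppose that none of the random steps fails. If the original distance is at most $k$, then, since $b\le2\log r$, the tree has cost at most
$$\frac{\lambda}{g(N)\log r}\cdot2\kappa QN\le\frac{4\kappa\lambda QN}{g(N)\,b}<\frac{\lambda QN}{2560\kappa^2b}.$$
If the original distance exceeds $2k$, no tree is this cheap.

We can therefore distinguish the two cases with probability at least $0.88$, in time $f(k)n^{O(\log k)}$. Since $\log k=O(\log k_0)$ in Theorem 4, Theorem 3 follows. □

## 8 Widening the Gap

We prove Lemma 3 by taking a tensor power of the code and discarding positions at random. Tensoring is the standard way to amplify a distance gap [16]. Sampling from a product is in the spirit of randomized graph products [17].

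Let the input vectors be $u_1,\dots,u_n$, and let $\mathcal C=\{w\in\mathbb F_2^n:\sum_xw_xu_x=0\}$. Let $j$ be the least positive integer with $2^{j-1}\ge2jk$. Then $4\le j=O(\log k)$. Set
$$\kappa=k^j,\qquad p=2^{-\lfloor(\log n)/\kappa\rfloor},\qquad\lambda=\lceil\log n\rceil,$$
so that $n^{-1/\kappa}\le p\le2n^{-1/\kappa}$.

Let $\mathcal C_i$ be the space of arrays $[n]^i\to\mathbb F_2$ in which every axis-parallel line belongs to $\mathcal C$. The space $\mathcal C_j$ is defined by $jn^j$ linear equations. Associate with each position in $[n]^j$ its column in this system. The columns of a set of positions sum to zero exactly when that set is the support of an array in $\mathcal C_j$.

A *trial* keeps each column independently with probability $p$. Make $n^2$ independent trials and output all the kept columns, using disjoint coordinates for different trials. Append one unit vector in a new coordinate, so that the list is nonempty. This takes time $n^{O(\log k)}$. The distance of the output is the least size of a nonempty support that is entirely kept in some trial.

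Suppose that $\mathcal C$ has a nonzero word with support $W$, where $|W|\le k$. Then $W^j$ is a support in $\mathcal C_j$ of size at most $\kappa$. A trial keeps it with probability at least $p^\kappa\ge1/n$. All trials miss it with probability at most $e^{-n}$.

Now suppose that the input distance exceeds $2k$. Every nonzero array in $\mathcal C_i$ then has weight at least $(2k)^i$. This follows by induction, since a nonzero line meets more than $2k$ nonzero slices perpendicular to it, and each slice belongs to $\mathcal C_{i-1}$.

Consider a nonempty support of size $s$ in $\mathcal C_j$. We have $s\ge(2k)^j\ge16\kappa$. Each of its nonempty slices has at least $(2k)^{j-1}$ positions. Its projection on each axis therefore has size at most
$$\frac{s}{(2k)^{j-1}}\le\frac{s}{2j\kappa}.$$
We can describe the support by first listing $\lfloor s/(2j\kappa)\rfloor$ values on each axis, with repetitions allowed, and then listing $s$ points of the resulting grid. So there are at most $n^{s/(2\kappa)}s^{js}$ supports of size $s$. The probability that a given trial keeps a nonempty support of size at most $\lambda^2$ is at most
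$$\sum_{16\kappa\le s\le\lambda^2}\left(2\lambda^{2j}n^{-1/(2\kappa)}\right)^s.$$
For $n\ge n_0(k)$, the quantity in parentheses is at most $n^{-1/(4\kappa)}\le1/2$. The sum is then at most $2n^{-4}$. A union bound over the $n^2$ trials proves Lemma 3. □

## 9 A Table of Locked Boxes

We prove Lemma 4. Let the vectors be $u_1,\dots,u_M\in\mathbb F_2^d$, and put $c=10\kappa^2$. Throughout, $\lambda$ is sufficiently large in terms of $\kappa$; in particular, $\lambda\ge32c$.

With $\beta_i$ as in (4), set $b_i=\min\{\beta_i,3\lambda\}$. Then $b_0=b$. Also $b_{r+1}=3\lambda$, because $\beta_{r+1}\ge\exp_r(1)\ge N$. By (4) and the monotonicity of $x/2^x$ on the positive integers,
$$\frac{b_i}{2^{b_i}}\le\frac bQ,\qquad\frac{b_{i+1}}{2^{b_i}}\le\frac{2b}Q\qquad(0\le i\le r). \tag{5}$$

**The table.** As in color-coding [18], choose a uniformly random map $\chi:[M]\to[c]$. It is fixed for the whole table. A *random entity* consists of the following independent choices:

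- a uniform *name* in $\{0,1\}^{3\lambda}$;
- a uniform linear map $\Phi_{i,\gamma}:\mathbb F_2^d\to\mathbb F_2^{b_i}$ for every level $0\le i\le r$ and color $\gamma\in[c]$.

There is a box $(i,x)$ for every $0\le i\le r$ and $x\in[M]$. Its key is $\Phi_{i,\chi(x)}(u_x)$. For $i<r$, its content is the tuple
$$\big(\Phi_{i+1,\gamma}(u_x)\big)_{\gamma\ne\chi(x)}.$$
For $i=r$, its content is the name. In either case the content has at most $cb_{i+1}$ bits.

The columns of the table are the attributes of these boxes, of which there are at most $(r+1)MN^3$. The rows are $N$ independent random entities. The table can be built in the stated time.

With probability at least $1-1/N$, the names are distinct. The rows are then distinct too, since an attribute that opens a level-$r$ box of one entity separates it from every other entity.

**Small distance.** Suppose that $\sum_{x\in W}u_x=0$, where $1\le|W|\le\kappa$. With probability at least $1-\kappa^2/(2c)=0.95$, the elements of $W$ have different colors.

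Open the boxes $(0,x)$ for $x\in W$ by trying all $Q$ keys on each. Once the boxes $(i,y)$ for $y\in W$ are open and $i<r$, the key of $(i+1,x)$ for each $x\in W$ can be computed as
$$\Phi_{i+1,\chi(x)}(u_x)=\sum_{y\in W\setminus\{x\}}\Phi_{i+1,\chi(x)}(u_y).$$
Each term on the right is in an opened box, because $\chi(y)\ne\chi(x)$. So each further level takes at most $\kappa$ tests. The name is learned within $\kappa(Q+r)\le2\kappa Q$ tests. This proves Part 1.

**Large distance.** Suppose that the distance exceeds $\lambda^2$, and fix any coloring $\chi$. Put
$$D=\left\lfloor\frac{\lambda Q}{32cb}\right\rfloor.$$
Since $\lambda\geq 32c$ and $b\le Q\le2r\le4\lambda$, we have $\lambda Q/(64cb)\le D\le\lambda^2$.

A *record* is a sequence of at most $D$ attribute–value pairs. Let $\mu(\tau)$ be the probability that a random entity matches the record $\tau$. A *strategy* is a deterministic rule that, given the record so far, either stops or selects the next attribute. It makes at most $D$ tests. If a strategy can end with the record $\tau$, then it does so on a random entity with probability $\mu(\tau)$.

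**Lemma 5.** *The final record $\tau$ of any strategy on a random entity satisfies $\mathbb E[\log(1/\mu(\tau))]\le\lambda/4$.*

We prove this in Section 9.1. Call a record *likely* if $\mu(\tau)\ge N^{-1/2}$. By the Chernoff bound, a given likely record is matched by fewer than $N\mu(\tau)/2$ rows with probability at most $e^{-\sqrt N/8}$.

There are $2^{O(\lambda^2)}$ attributes, each with at most $2^{3c\lambda}+1$ values, so there are $2^{O(c\lambda^4)}$ records. Recall that $\sqrt N=2^{\lambda/2}$. For $\lambda\ge\lambda_0(\kappa)$, with probability at least $0.99$, every likely record $\tau$ is therefore matched by at least $N\mu(\tau)/2\ge2$ rows. Assume that this event occurs and that the names are distinct.

Let $T$ be any decision tree for the table. It defines a strategy that follows $T$ and stops at a leaf, at a value with no branch, or after $D$ tests. By Lemma 5 and Markov's inequality, the likely final records of this strategy have total probability at least $1/2$. They are matched by disjoint sets of rows, and hence by at least $N/4$ rows altogether.

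Each of these records is matched by at least two rows, so it cannot end at a leaf or at a missing branch. All these rows therefore have depth at least $D$ in $T$. Hence
$$\mathrm{cost}(T)\ge\frac{ND}4\ge\frac{\lambda QN}{256cb}=\frac{\lambda QN}{2560\kappa^2b}.$$
This proves Part 2 of Lemma 4, assuming Lemma 5. □

### 9.1 Bounding the Information in a Record

*Proof of Lemma 5.* A record involves at most $D\le\lambda^2$ indices $x$. Their vectors $u_x$ are linearly independent, so the corresponding strings $\Phi_{i,\gamma}(u_x)$ are independent and uniform. Consequently, no probability $\mu(\tau)$ changes if we replace all the strings $\Phi_{i,\gamma}(u_x)$, over all $i$, $\gamma$ and $x\in[M]$, by independent uniform strings.

We work in this model. Keys use the color $\chi(x)$ and contents use only the other colors. The keys are thus mutually independent, and they are independent of all the contents.

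For a box $B$, let $i(B)$ be its level and let $R_B=2^{b_{i(B)}}$ be its number of possible keys. Let $q_B$ count the distinct keys that the strategy tries on $B$, up to and including the correct one if it is found. Then $\sum_Bq_B\le D$.

**Claim 3:** $\Pr[B\text{ is opened}]\le2\,\mathbb E[q_B]/R_B$.

*Proof.* Condition on everything except the key of $B$. Simulate the strategy, answering $\bot$ to every test on $B$. Let $\sigma_1,\dots,\sigma_s$ be the distinct keys that it tries on $B$, in order. If the true key is $\sigma_t$, the real run opens $B$ with $q_B=t$. If the true key is not in the list, $B$ stays closed and $q_B=s$. So the conditional probability of opening $B$ is $s/R_B$, while the conditional mean of $q_B$ is
$$\frac s{R_B}\cdot\frac{s+1}2+\Big(1-\frac s{R_B}\Big)s\ge\frac s2.$$
Averaging over the conditioning proves the claim. □

**Claim 4:** Every final record $\tau$ of positive probability satisfies
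$$\log\frac1{\mu(\tau)}\le\frac{2b}Q\sum_Bq_B+\sum_{B\text{ opened}}\big(b_{i(B)}+c\,b_{i(B)+1}\big).$$

*Proof.* An entity matches $\tau$ if it has the observed key and content in every opened box, and its key avoids the $q_B$ tried values in every closed box. By independence,
$$\mu(\tau)\ge\prod_{B\text{ opened}}2^{-b_{i(B)}-c\,b_{i(B)+1}}\prod_{B\text{ closed}}\Big(1-\frac{q_B}{R_B}\Big).$$
The boxes of level $r$ share their content, which can only increase the probability.

A closed box has $q_B\le R_B-1$. The function $q\mapsto-\log(1-q/R_B)$ is convex, vanishes at $0$, and equals $b_{i(B)}$ at $R_B-1$. Its value at $q_B$ is therefore at most $q_Bb_{i(B)}/(R_B-1)$. By (5), this is at most $2q_Bb/Q$. □

Take expectations in Claim 4, and apply Claim 3 and (5):
$$\mathbb E\Big[\log\frac1{\mu(\tau)}\Big]\le\sum_B\mathbb E[q_B]\Big(\frac{2b}Q+\frac{2b}Q+\frac{4cb}Q\Big)\le\frac{8cbD}Q\le\frac\lambda4.$$
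This proves Lemma 5 and completes the proof of Theorem 3. □
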